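# Robust pre-committed strategy for mean-variance-skewness portfolio selection: a geometric ladder of prizes under weak skewness preference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what an ambiguity-averse mean-variance-skewness investor buys when both she and her adversary can commit. The market is complete, with deterministic coefficients and a nonzero risk premium. Wealth must stay nonnegative, and alternative models are penalized by relative entropy. We find the sharp tail threshold for a finite worst-case value. Lognormal wealth, such as that of the robust equilibrium strategy of Kang, Huang, Hu and Yang, has worst-case value $-\infty$. The max-min problem nevertheless has a solution for all positive preference parameters, and each solution has at most countably many worst-case models. If the skewness preference is small enough, the other parameters being fixed, there are infinitely many, and the large values of every optimal terminal wealth form an infinite ladder of narrow prize bands. The ratio of consecutive prizes tends to the universal constant $(5+\sqrt{33})/8$. If instead the ambiguity aversion $\xi$ is small enough, the worst-case model is unique, and the value grows like $\xi^{-2/3+o(1)}$ as $\xi\downarrow0$.

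## 1 Introduction

The mean-variance model of Markowitz [14] has been carried into continuous time in two ways. A pre-committed investor optimizes once, at the initial time; see Bielecki et al. [4] for the case of nonnegative wealth. A time-consistent investor plays a game against her future selves, as in Björk et al. [5]. Work on higher moments and other nonlinear criteria has largely taken the second route, for example Mu et al. [15], Liang et al. [13] and Wang et al. [21]. For skewness, the first route has an elementary obstacle. In a complete market, ever larger and rarer prizes send the mean-variance-skewness criterion to $+\infty$.

Ambiguity aversion is often modelled by an adversary who changes the probability measure and pays a relative entropy penalty [11]. Schied [19] develops the duality theory for concave utility. For the one-period mean-variance problem, Glasserman and Xu [10] identify the worst case as an exponential tilting, and Baviera and Bianchi [3] solve the Gaussian case, including the variance bound under which the tilting exists. Recently, Au [1] obtains a saddle point for a pre-committed robust mean-variance problem on path space. These results use a concave-convex structure which skewness destroys.

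Kang et al. [12], building on Pun [16], combine skewness preference with ambiguity aversion. They write down a max-min problem and then study equilibria in which each player may deviate only for an instant. This leaves a question which, as far as we know, has not been raised: *does the max-min problem itself have a solution, and what does the investor buy?* An adversary can make a rare prize impossible, so he may remove the obstacle above. He can also make the prize likely, which turns positive skewness into negative skewness.

We answer the question for nonnegative wealth, the ordinary relative entropy penalty, and a complete market with deterministic coefficients and a nonzero risk premium. There are three contributions. First, we find the sharp tail threshold for a finite worst-case value. The equilibrium strategy of [12] has value $-\infty$ against a committed adversary, even under the penalty used there. Second, we prove that an optimal payoff always exists, although there is no saddle point, and we describe every optimal payoff through its worst-case models. Third, we determine its shape in two regimes. The main result, Theorem 4.1, shows that a sufficiently weak skewness preference produces infinitely many separated prizes, whose ratios tend to $(5+\sqrt{33})/8$. Theorem 4.2 shows that a sufficiently weak ambiguity aversion produces a single worst-case model.

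Gambling and jumps in optimal payoffs are familiar for nonconcave utility [9, 18], and Quiggin [17] explains lotteries with several prizes by probability weighting. Here the infinitely many jumps come from one cubic criterion. We borrow exponential tilting from [7], rearrangement from [8], pointwise optimization on an atomless space from [2], and the use of analyticity to prove discreteness from Smith [20].

Section 2 states the problem. Section 3 gives the results that hold for all parameters, and Section 4 treats the two regimes. Section 5 tabulates the ladder and Section 6 concludes. Proofs are in the appendices.

## 2 Problem formulation

Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$ with augmented natural filtration $(\mathcal F_t)_{t\le T}$, and let $\mathcal F=\mathcal F_T$. We write $H(\cdot|\cdot)$ for relative entropy and $\mathbb E$ for expectation under $\mathbb P$. The letters $c$ and $C$ denote positive constants that may change from line to line.

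### 2.1 Model assumptions

The interest rate $r_t$, the excess return vector $\beta_t$ and the invertible volatility matrix $\sigma_t$ are deterministic and continuous. Put $\theta_t=\sigma_t^{-1}\beta_t$ and assume $\vartheta:=(\int_0^T|\theta_t|^2dt)^{1/2}>0$. If the amounts $u_t$ are held in the risky assets, wealth satisfies
$$dW_t=(r_tW_t+u_t'\beta_t)\,dt+u_t'\sigma_t\,dB_t,\qquad W_0=w_0>0.$$
A progressively measurable $u$ with $\int_0^T|u_t|^2dt<\infty$ is admissible if $W\ge0$ and $\mathbb E W_T^3<\infty$. Set
$$Z=e^{-\int_0^T\theta_t'dB_t-\vartheta^2/2},\qquad x_0=w_0e^{\int_0^Tr_tdt},\qquad \mathcal X=\{X\in L^3(\mathbb P):X\ge0,\ \mathbb E[ZX]\le x_0\}.$$
Every admissible strategy has $W_T\in\mathcal X$, and every $X\in\mathcal X$ with $\mathbb E[ZX]=x_0$ is replicated by an admissible strategy [6]. We therefore optimize over payoffs. The Markov and Cauchy–Schwarz inequalities give, for $X\in\mathcal X$,
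$$\mathbb P(X\le a_0)\ge p_0,\qquad a_0:=2x_0,\quad p_0:=e^{-\vartheta^2}/4.\tag{1}$$

### 2.2 Ambiguity-averse investor under commitment

Fix a risk aversion $\gamma>0$, a skewness preference $\phi>0$ and an ambiguity aversion $\xi>0$. For $\mathbb Q\ll\mathbb P$ with $\mathbb E^{\mathbb Q}X^3<\infty$, let
$$J(X,\mathbb Q)=\mathbb E^{\mathbb Q}X-\frac\gamma2\mathrm{Var}^{\mathbb Q}X+\frac\phi3\mathbb E^{\mathbb Q}\big(X-\mathbb E^{\mathbb Q}X\big)^3+\frac1\xi H(\mathbb Q|\mathbb P).$$
Our problem is
$$V=\sup_{X\in\mathcal X}U(X),\qquad U(X)=\inf_{\mathbb Q}J(X,\mathbb Q).\tag{2}$$
A measure attaining the infimum is a *worst-case model* for $X$.

**Remark 2.1.** This is the general mean-variance-skewness criterion of [12, Section 2.2] at time $0$, with ambiguity weight $\Phi\equiv1$ and $\Xi$ equal to $\xi$ times the identity. The parameters may depend on $w_0$. The special weight in [12, Section 4] is defined through the equilibrium itself, and we consider it only in Corollary 3.1.

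We shall use the notation
$$A=\frac{3\gamma}{2\phi},\qquad \kappa=\frac{\xi\phi}3,\qquad \psi(x)=\frac\phi3x^2(x-A),\qquad I(x)=\frac18x(x+A)^2.$$
For laws $\nu\ll\mu$ on $[0,\infty)$, where $\nu$ has mean $m$ and finite third moment, put
$$J_\mu(\nu)=m+\int\psi(x-m)\,d\nu+\frac1\xi H(\nu|\mu).$$

**Lemma 2.1.** *If $X\in\mathcal X$ has law $\mu$, then $U(X)=\inf_\nu J_\mu(\nu)$. The worst-case models are the measures with density $\frac{d\nu}{d\mu}(X)$, where $\nu$ is a minimizer. The infimum in (2) is unchanged if $\mathbb Q$ is restricted to equivalent measures with bounded density and bounded Girsanov drift $q$.*

*Proof.* See Appendix A. ∎

The following identities underlie the paper. For $m\ge0$, put $k=(4m+A)/3$ and $G_k(x)=x(x-m)(x-2m-A)$. Expanding gives
$$(x-m)^2(x-m-A)=G_k(x)+m(m+A)(x-m),\qquad G_k(x)=\tfrac98x(x-k)^2-I(x).\tag{3}$$
Hence, if $\nu$ has mean $m$,
$$\xi J_\mu(\nu)=\xi m+\frac{9\kappa}8\int x(x-k)^2d\nu-\kappa\int I\,d\nu+H(\nu|\mu).\tag{4}$$
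We also use Gibbs' inequality, in which equality holds for $\nu\propto e^f\mu$, and its consequence for an event $E$:
$$\int f\,d\nu\le H(\nu|\mu)+\log\int e^fd\mu,\qquad \nu(E)\log\frac1{\mu(E)}\le H(\nu|\mu)+\log2.\tag{5}$$

## 3 Robust pre-committed investment strategy

We first ask which payoffs withstand a committed adversary. Define
$$\tau(X)=\liminf_{K\to\infty}K^{-3}\log\frac1{\mathbb P(X\ge K)}\in[0,\infty].$$

**Theorem 3.1.** *Let $X\in\mathcal X$. If $\tau(X)<\xi\phi/24$, then $U(X)=-\infty$. If $\tau(X)>\xi\phi/24$, then $U(X)$ is finite.*

**Corollary 3.1.** *Let $u_t=\pi_tW_t$, where $\pi$ is bounded, deterministic and not almost everywhere zero. Then $U(W_T)=-\infty$. The infimum over bounded drifts $q$ remains $-\infty$ if the entropy penalty is replaced by $\mathbb E^{\mathbb Q}\int_0^T\eta_tW_t|q_t|^2dt$, with $\eta$ bounded.*

*Proof.* See Appendix B. ∎

**Remark 3.1.** Whenever the integral equation in [12, Section 4] has a continuous solution, the strategy and penalty of [12, Theorem 4.2] have this form. Corollary 3.1 does not contradict the equilibrium property, because the adversary in [12] deviates only for an instant.

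**Theorem 3.2.** *One has $x_0<V<\infty$, and the supremum in (2) is attained. Every optimal $X$ satisfies $\mathbb E[ZX]=x_0$, and so is replicated by an admissible strategy. In contrast, for every $\mathbb Q\sim\mathbb P$, the supremum of $J(X,\mathbb Q)$ over bounded $X\in\mathcal X$ is $+\infty$.*

*Proof.* See Appendix C. ∎

Thus the supremum and infimum cannot be interchanged. Instead, we show that an optimal payoff solves a convex problem with one linear constraint for each mean that the adversary might choose. This gives the following description.

**Theorem 3.3.** *Let $X$ be optimal, and let $\mathcal M$ be the set of means of $X$ under its worst-case models.*

*(i) $\mathcal M$ is nonempty, and is either finite or a sequence tending to infinity. Each $m\in\mathcal M$ belongs to exactly one worst-case model. If $s_m$ is the variance of $X$ under that model, its density is $L_m(X)$, where*
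$$L_m(x)=\exp\big\{-\xi\big[x-V-\phi s_m(x-m)+\psi(x-m)\big]\big\}.\tag{6}$$

*(ii) There are a number $y>0$ and a probability vector $(\rho_m)_{m\in\mathcal M}$ such that $h=\sum_m\rho_mL_m\in C^1[0,\infty)$ and*
$$X=F(Z)\ \text{ a.s.},\qquad F(z)\in\arg\min_{x\ge0}\{h(x)+yzx\}.\tag{7}$$
*The function $F$ is nonincreasing, $\mathbb P(X=0)>0$, and $X$ is unbounded.*

*(iii) If $\mathcal M$ is finite, then $F(z)\sim\big(\frac3{\xi\phi}\log\frac1z\big)^{1/3}$ as $z\downarrow0$. If $\mathcal M$ is infinite, then $\tau(X)=\xi\phi/24$.*

*Proof.* See Appendix D. ∎

## 4 The optimal payoff in two special cases

Both alternatives in Theorem 3.3(iii) occur. For the infinite one, define
$$R(K)=\frac{5K+A+\sqrt{(5K+A)^2+8(K+A)^2}}8.$$

**Theorem 4.1.** *Fix the market, $w_0$, $\gamma$ and $\xi$. There are $\phi_1>0$ and $C$ such that the following holds for every $\phi\in(0,\phi_1]$ and every optimal $X$. The payoff $X$ has infinitely many worst-case models. Its support $S$ contains points $K_1<K_2<\cdots$ tending to infinity such that*
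$$S\subset[0,C]\cup\bigcup_{j\ge1}\big[K_j,\ K_j+CK_j^{3/4}\big],$$
$$|K_1-A|\le CA^{3/4},\qquad |K_{j+1}-R(K_j)|\le CK_j^{3/4},\qquad \left|\frac{\log\mathbb P(X\ge K_j)}{\kappa I(K_j)}+1\right|\le CK_j^{-1/4}.$$
*In particular, for each such $\phi$,*
$$\lim_{j\to\infty}\frac{K_{j+1}}{K_j}=\frac{5+\sqrt{33}}8=1.343\ldots$$

*Proof.* See Appendix E. ∎

**Remark 4.1.** The mechanism can be read as follows. A prize placed in very cheap states costs almost nothing, and the adversary must pay entropy to rule it out. The investor gains that penalty, so she wants the prize to be as likely as possible. However, the adversary can instead raise the probability of a large prize $K$ to about $3/4$, so that failing to win becomes a left tail. This threat caps the probability of the prize at about $e^{-\kappa I(K)}$. Once the cap is reached, any mass between $K$ and $R(K)$ makes the same threat cheaper than mass at $K$ does. The next prize therefore goes to $R(K)$, where the argument repeats.

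For the second regime, let $\ell=\kappa^{-1/3}$ and $\Pi(t)=\mathcal N(\mathcal N^{-1}(t)+\vartheta)$, where $\mathcal N$ is the standard normal distribution function. Let $\omega\approx1.239$ be the positive root of $e^{\omega^3}=1+3\omega^3$. It is the unique maximizer of $(1-e^{-x^3})/x$ on $(0,\infty)$, and the maximum is $c_*\approx0.687$.

**Theorem 4.2.** *Fix the market, $w_0$, $\gamma$ and $\phi$, and let $\xi\downarrow0$.*

*(i) $V\sim c_*\,\xi^{-1}\,\Pi(x_0/\ell)$. In particular, $V=\xi^{-2/3+o(1)}$.*

*(ii) For all sufficiently small $\xi$, every optimal $X$ has exactly one worst-case model. Thus (7) holds with $h$ equal to a single function (6).*

*(iii) The support of $X$ has a smallest positive point, equal to $(\omega+o(1))\ell$ uniformly over optimal $X$.*

*Proof.* See Appendix F. ∎

## 5 Numerical illustration

The table evaluates the leading-order recursion $K_1=A$, $K_{j+1}=R(K_j)$. It is not a numerical solution of (2).

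| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $K_j/A$ | 1 | 1.781 | 2.819 | 4.207 | 6.067 |
| $K_j/K_{j-1}$ | – | 1.781 | 1.583 | 1.492 | 1.442 |
| $I(K_j)/A^3$ | 0.50 | 1.72 | 5.14 | 14.3 | 37.9 |

To leading order, the sizes of the prizes depend only on $\gamma/\phi$. Ambiguity aversion enters through their log-probabilities $-\kappa I(K_j)$, and the market enters neither. The probabilities fall very quickly, so the ladder describes the extreme right tail of the payoff.

## 6 Conclusions

In a complete market with deterministic coefficients, a nonzero risk premium and nonnegative wealth, any positive amount of entropic ambiguity aversion makes the pre-committed mean-variance-skewness problem solvable. The solution is never a deterministic proportional strategy with bounded proportions. For sufficiently weak skewness preference it has infinitely many worst-case models and an asymptotically geometric ladder of prizes. For sufficiently weak ambiguity aversion it has one worst-case model.

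We have not proved that the optimal payoff is unique, and the smallness thresholds in Section 4 are not explicit. Locating the boundary between the two alternatives of Theorem 3.3(iii) is a natural next problem.

## Appendices

### A Proof of Lemma 2.1

Replacing a density $D$ by $\mathbb E[D|X]$ preserves the law of $X$. By Jensen's inequality it lowers a finite entropy strictly, unless $D$ is already a function of $X$. This proves the first two claims.

Next, $J$ converges along the densities $(D\wedge n)/\mathbb E[D\wedge n]$, so bounded densities suffice. A bounded density is the a.s. limit of uniformly bounded densities $f(B_{t_1},\dots,B_{t_n})$, each $f$ being smooth, bounded away from zero and of bounded gradient. These have bounded Girsanov drift by the Clark–Ocone formula. Since $X\in L^3$, $J$ converges along them by dominated convergence. ∎

### B Proofs of Theorem 3.1 and Corollary 3.1

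**Step 1. A tail estimate.** Constants in this step depend only on $\gamma,\xi,x_0,\vartheta$. Note that $\kappa A=\xi\gamma/2$.

Let $X\in\mathcal X$ have law $\mu$ and $U(X)>-\infty$. Take $K\ge a_0+1$ with $\mu[K,K+1)>0$, take $\alpha\in[\frac14,\frac34]$, and set
$$\nu=(1-\alpha)\,\mu(\cdot\,|[0,a_0])+\alpha\,\mu(\cdot\,|[K,K+1)).$$
Under $\nu$, $x$ differs by at most $a_0+1$ from $K$ times a Bernoulli($\alpha$) variable. Since $|\psi'(x)|\le\phi(x^2+A|x|)$,
$$\xi\int\psi(x-m)\,d\nu\le-\kappa\alpha(1-\alpha)K^2\big(A+(2\alpha-1)K\big)+C\kappa K(K+A).$$
Moreover $m\le K+1$, and $H(\nu|\mu)\le-\log p_0-\alpha\log\mu[K,K+1)$ by (1). Thus $U(X)\le J_\mu(\nu)$ gives
$$\log\mu[K,K+1)\le-\kappa(1-\alpha)K^2\big(A+(2\alpha-1)K\big)+C\kappa K(K+A)+4\xi\max(-U(X),0).\tag{8}$$
If $U(X)\ge0$, the choices $\alpha=3/4$ and $\alpha=(3K-A)/(4K)$ yield, respectively,
$$\mu[K,\infty)\le C\exp\{-(\kappa K^3+\xi\gamma K^2)/16\}\qquad(K\ge C),\tag{9}$$
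$$\log\mu[K,K+1)\le-\kappa I(K)+C\kappa K^2\qquad(K\ge\max(A/2,a_0+1)).\tag{10}$$

**Step 2. The theorem.** If $U(X)>-\infty$, summing (8) with $\alpha=3/4$ gives $\tau(X)\ge\kappa/8=\xi\phi/24$. If $\tau(X)>\kappa/8$, then $\mathbb Ee^{\kappa I(X)}<\infty$. By (4) and (5), every $\nu$ with mean $m$ then satisfies
$$J_\mu(\nu)\ge m-\xi^{-1}\log\mathbb Ee^{\kappa I(X)}.\tag{11}$$
Also $U(X)\le J(X,\mathbb P)<\infty$.

**Step 3. The corollary.** The variable $W_T$ is nondegenerate lognormal, so $\tau(W_T)=0$.

For the weighted penalty, put $v(t)=\int_t^T|\sigma_s'\pi_s|^2ds$. Fix a small $\varepsilon>0$ and choose $t_1$ with $0<v(t_1)<\min(\varepsilon,v(0))$. Let $E=\{|W_{t_1}-1|<\varepsilon\}$. As in Appendix A, there is a bounded drift on $[0,t_1]$ for which $|\mathbb Q(E)-3/4|<\varepsilon$. After $t_1$, use $q_t=n\sigma_t'\pi_t\mathbf 1_E$.

With $K=e^{nv(t_1)}$ we have $W_T=W_{t_1}Y(K\mathbf 1_E+\mathbf 1_{E^c})$. Under $\mathbb Q$, the variable $Y$ is lognormal with log-variance $v(t_1)$, is independent of $\mathcal F_{t_1}$, and has a law that does not depend on $n$. For small $\varepsilon$, the variable $W_{t_1}Y\mathbf 1_E/\mathbb E^{\mathbb Q}Y$ is close in $L^3(\mathbb Q)$ to $\mathbf 1_E$, whose third central moment is close to $-3/32$. Hence the third central moment of $W_T$ is at most $-cK^3$ for large $n$. The mean is $O(K)$ and the penalty is $O(n^2K)$, so the criterion tends to $-\infty$. ∎

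### C Proof of Theorem 3.2

Taking $\nu=\mu(\cdot\,|[0,a_0])$ gives
$$V\le a_0+\phi a_0^3/3-\xi^{-1}\log p_0.\tag{12}$$
Let $\zeta=\mathbf 1_{\{Z<1\}}-\mathbb E[Z\mathbf 1_{\{Z<1\}}]$, so that $\mathbb E[Z\zeta]=0<\mathbb E\zeta$. By (5), for small $\varepsilon>0$,
$$U(x_0+\varepsilon\zeta)\ge x_0-\xi^{-1}\log\mathbb Ee^{-\xi\varepsilon\zeta}-C\varepsilon^2>x_0.$$

Take a maximizing sequence with $U(X_n)\ge0$. The functional $U$ depends only on the law, so the Hardy–Littlewood inequality lets us take $X_n=F_n(Z)$ with $F_n$ nonincreasing. By (9) and Helly's theorem, a subsequence converges a.s. and in $L^3$ to some $X$. Fatou's lemma gives $X\in\mathcal X$. By Lemma 2.1, $U$ is an infimum of $L^3$-continuous functionals, so $U(X)\ge V$. The budget binds at every optimum because $U(X+c)=U(X)+c$.

Finally, let $\mathbb Q\sim\mathbb P$. The event $\{d\mathbb Q/d\mathbb P\ge Z\}$ has positive probability. Take subevents $E$ with $0<\mathbb P(E)\to0$, and put $K=x_0/\mathbb E[Z\mathbf 1_E]$ and $\alpha=\mathbb Q(E)$. Then $K\to\infty$, $\alpha\to0$ and $\alpha K\ge x_0$. Therefore
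$$J(K\mathbf 1_E,\mathbb Q)\ge\tfrac\phi3\alpha(1-\alpha)K^2\big((1-2\alpha)K-A\big)\to\infty.\qquad∎$$

### D Proof of Theorem 3.3

Let $\mu$ be the law of $X$, let $S$ be its support, and put $a=\inf S$ and $b=\sup S\le\infty$. Since $V>x_0$, $X$ is not constant and $a<b$. Constants in this appendix may depend on $X$ and on all parameters, unless stated otherwise.

**Step 1. The adversary's problem.** Put
$$L_{m,\lambda}(x)=\exp\{-\xi[m-V+\lambda(x-m)+\psi(x-m)]\},\qquad\Lambda(m,\lambda)=\int L_{m,\lambda}\,d\mu.$$
The cubic decay of the exponent makes $\Lambda$ real analytic. For any law $\mu'$ on $[0,\infty)$ and any $\nu\ll\mu'$ with mean $m$ and finite third moment,
$$\xi\big(J_{\mu'}(\nu)-V\big)=H(\nu|\nu')-\log\int L_{m,\lambda}\,d\mu',\qquad\nu'\propto L_{m,\lambda}\,\mu'.\tag{13}$$

For $m\in(a,b)$, the function $\Lambda(m,\cdot)$ is coercive and has a positive second derivative. Its minimizer $\lambda(m)$ is therefore analytic in $m$, and the law $\nu_m\propto L_{m,\lambda(m)}\mu$ has mean $m$. By (13), $\nu_m$ is the unique minimizer of $J_\mu$ among laws of mean $m$. Let $s_m$ be its variance. Then
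$$g(m):=\Lambda(m,\lambda(m))=e^{-\xi(J_\mu(\nu_m)-V)}\le1,\qquad g'(m)=-\xi g(m)\big(1-\lambda(m)-\phi s_m\big).$$

If $m\notin(a,b)$, the only possible law of mean $m$ is the point mass $\delta_m$ at an atom of $\mu$. Mixing it with weight $\varepsilon$ of $\mu(\cdot\,|\{m\}^c)$ changes $J_\mu$ by $\xi^{-1}\varepsilon\log\varepsilon+O(\varepsilon)$. Hence $J_\mu(\delta_m)>V$. Sending $\lambda$ to $+\infty$ or $-\infty$ now shows, whether or not $m$ is an atom, that
$$\inf_\lambda\Lambda(m,\lambda)=\mu\{m\}e^{-\xi(m-V)}<1\qquad(m\notin(a,b)).\tag{14}$$
It follows that $\mathcal M=\{m\in(a,b):g(m)=1\}$. On this set $g'=0$, so $\lambda(m)=1-\phi s_m$, which gives (6).

For $x,m\ge0$ we have $(x-m)^2(x-m-A)\ge x^3/2-C_0(m+A)^3$ with an absolute constant $C_0$. Consequently, whenever $g(m)\ge1/2$,
$$\frac\kappa2\int x^3d\nu_m+H(\nu_m|\mu)\le\xi V+\log2+C_0\kappa(m+A)^3.\tag{15}$$
In particular $|\lambda(m)|\le C(1+m)^2$ on $\mathcal M$. If $\mathcal M$ accumulated at a finite endpoint $e\in\{a,b\}$, a subsequential limit would give $\int(x-e)L_{e,\lambda}\,d\mu=0$, which is impossible. Thus $g\not\equiv1$. By analyticity, $\mathcal M$ has no finite accumulation point.

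**Step 2. Linear constraints.** There is a continuous function $\bar\lambda$ on $[0,\infty)$ such that $L_m:=L_{m,\bar\lambda(m)}$ has these properties:

- $\int L_m\,d\mu\le1$, with equality only for $m\in\mathcal M$.
- For large $m$, $\bar\lambda(m)=\lambda(m)$ if $b=\infty$, and $\int L_m\,d\mu\le1/2$ if $b<\infty$.

Indeed, by (14), each $m\notin(a,b)$ has a neighbourhood of radius at most $1$ on which some constant $\lambda$ gives $\Lambda<1$, and $\Lambda<1/2$ if $m>b$. Glue these constants to the function $\lambda(\cdot)$ on $(a,b)$ by a locally finite partition of unity, and use the convexity of $\Lambda$ in $\lambda$. On $\mathcal M$ we necessarily have $\bar\lambda=\lambda$, so the notation agrees with (6).

We claim that, for all large $m$,
$$L_m\le1/p_0\ \text{ on }[a_0,m],\qquad L_m\le e^{Cm^2}\ \text{ on }[0,m],\qquad\int_{[0,m/2]}L_m\,d\mu\le1-c.\tag{16}$$
By (1), $L_m(x_1)\le1/p_0$ at some $x_1\in[0,a_0]$. The function $\log L_m$ is convex on $[0,m]$ and $L_m(m)\le1$. Hence $L_m\le1/p_0$ on $[x_1,m]$, which gives the first bound.

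Since $\psi(x_1-m)\le0$, the bound at $x_1$ also gives $\bar\lambda(m)\le C$. So $(\log L_m)'\ge-Cm^2$ on $[0,m]$, and the second bound follows.

The third bound is clear if $\int L_m\,d\mu\le1/2$. Otherwise $L_m\mu\le\nu_m$ and (15) applies. Hölder's inequality gives
$$\frac m2\le\int_{x>m/2}x\,d\nu_m\le\Big(\int x^3d\nu_m\Big)^{1/3}\nu_m(m/2,\infty)^{2/3},\tag{17}$$
so $\nu_m(m/2,\infty)\ge c$. This proves (16).

**Step 3. Multipliers.** Let $X'\in\mathcal X$ with $X'\le n$. Then $\max_{m\in[0,n]}\mathbb EL_m(X')\ge1$, since otherwise (13) would give $U(X')>V$.

The laws of such $X'$ form a convex set. To see this, rearrange two payoffs into nonincreasing functions of $Z$ and choose between them by an event independent of $Z$. The functions $m\mapsto\mathbb EL_m(X')$ therefore form a convex subset of $C[0,n]$, disjoint from the open convex set $\{f:\max f<1\}$. The Hahn–Banach and Riesz theorems give a probability measure $\rho^n$ on $[0,n]$ such that
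$$\int\mathbb EL_m(X')\,\rho^n(dm)\ge1\qquad(X'\in\mathcal X,\ X'\le n).$$

Apply this to $X'=X\mathbf 1_{\{X\le K\}}+a_0\mathbf 1_{\{X>K\}}$, with $K\le n$ large. By (16),
$$1\le1-c\rho^n[2K,\infty)+C\mu(K,\infty).$$
By (9), $\rho^n[2K,\infty)\le Ce^{-cK^3}$ uniformly in $n$. A subsequence thus converges weakly to a probability measure $\rho$ with a tail bound of the same form.

Put $h=\int L_m\,\rho(dm)$. The second bound in (16) shows that $h$ is locally bounded and lets us pass to the limit. So $\mathbb Eh(X')\ge1$ for every bounded $X'\in\mathcal X$. Applying this to $X'\mathbf 1_{\{X'\le K\}}$ and letting $K\to\infty$ extends it to all $X'\ge0$ with $\mathbb E[ZX']\le x_0$.

On the other hand, $\mathbb Eh(X)\le1$ by Step 2. Hence $\mathbb Eh(X)=1$, and $\rho$ is carried by $\mathcal M$. In particular $\mathcal M\neq\emptyset$, which completes (i). The bounds on $\rho$, $L_m$ and $\lambda(m)$ allow termwise differentiation, so $h\in C^1[0,\infty)$.

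**Step 4. Pointwise optimality.** By Lyapunov's convexity theorem, the finite pairs $(\mathbb E[ZX'],\mathbb Eh(X'))$ with $X'\ge0$ form a convex set. The payoff $0$ satisfies the budget strictly. Separation therefore gives $y\ge0$ such that $X$ minimizes $\mathbb E[h(X')+yZX']$. Replacing $X$ by a rational constant on an arbitrary event shows that, almost surely, $X$ minimizes $h(x)+yZx$ over $x\ge0$.

Thus $h'(X)+yZ\ge0$, with equality on $\{X>0\}$. From (6), $-\mathbb EL_m'(X)=\xi$ for each $m\in\mathcal M$. Taking expectations, first directly and then after multiplying by $X$, gives
$$y\ge\xi,\qquad yx_0=\xi\sum_m\rho_m\Big(m-\gamma s_m+\phi\int(x-m)^3d\nu_m\Big).\tag{18}$$
The interchanges are justified by (15) and the tail bound on $\rho$.

The minimizers in (7) are nonincreasing in $z$, and hence unique for all but countably many $z$. This proves (7). For large $z$ we have $F(z)=0$, because $\sup_{x>0}(h(0)-h(x))/x<\infty$.

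Minimality and continuity also give $h(x)\le h(x')$ whenever $x\in S$ and $0\le x'\le x$. Together with (1) and $\mathbb Eh(X)=1$, this shows that
$$h\text{ is nonincreasing on }S,\qquad h\le1/p_0\ \text{ on }S\cap[a_0,\infty).\tag{19}$$

**Step 5. The two alternatives.** If $\mathcal M$ is finite, then $h>0$ and $h(\infty)=0$, so $F(z)\to\infty$ as $z\downarrow0$. Since $-h'(x)=\exp(-\kappa x^3+O(x^2))$ for large $x$ and $-h'(F(z))=yz$, we obtain $\kappa F(z)^3\sim\log(1/z)$.

If $\mathcal M$ is infinite, it is unbounded. Then (11) excludes $\tau(X)>\kappa/8$, and Theorem 3.1 gives $\tau(X)=\kappa/8$. In both cases $X$ is unbounded. ∎

### E Proof of Theorem 4.1

We keep the notation of Appendix D. Constants now depend only on $\gamma,\xi,x_0,\vartheta$. We take $\phi\le1$ small, so that $A$ is large. The symbol $o(1)$ refers to $\phi\downarrow0$ and is uniform in $X$ and in all models and points considered. We repeatedly use $\kappa K\ge\xi\gamma/6$ for $K\ge A/3$, and $V\le C$ from (12).

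**Step 1. The first gap.** By (9), $\mathbb EX^3\le C$. By (19) and Chebyshev's association inequality,
$$\sum_m\rho_m\int x^3d\nu_m=\mathbb E[h(X)X^3]\le\mathbb EX^3\le C.$$
So $y\le C$ by (18), and models with $m,s_m\le C$ carry at least half of the weight $\rho$. For these models, (6) gives
$$\log L_m(x)\ge\kappa(x-m)^2(A-x)-C(1+x).$$
On $[0,A/2]$ the right side is at least $\frac{\xi\gamma}4(x-m)^2-C(1+x)$. On $[A/2,A-C_1]$ it is at least $cC_1A-CA$. We can therefore fix $C_1\ge a_0$ so that, for large $A$, $h>1/p_0$ on $[C_1,A-C_1]$. By (19),
$$S\cap[C_1,A-C_1]=\emptyset,\qquad\text{and}\qquad h\ge c_1>0\ \text{ on }[0,A-C_1].\tag{20}$$

**Step 2. The function $h$ stays away from zero.** For $z\le1$,
$$ce^{-C\log^2z}\le\mathbb P(Z\le z)\le\mathbb P(X\ge F(z)).$$
So (9) gives $F(z)\le C(1+\log(1/z))$.

The concave function $\hat h(z)=\min_x\{h(x)+yzx\}$ has derivative $yF(z)$ almost everywhere, and $\hat h(0+)=\inf h$. Fix $z_0>0$, independent of $\phi$ and $X$, with $y\int_0^{z_0}F\le c_1/2$. For large $A$ we have $F(z_0)\le A-C_1$, so $\hat h(z_0)\ge c_1$ by (20). Hence
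$$\inf_{x\ge0}h(x)\ge c_1/2.\tag{21}$$
Each $L_m$ vanishes at infinity, so $\mathcal M$ is infinite.

**Step 3. The shape of a worst-case model.** Let $m\in\mathcal M$, and call $k=(4m+A)/3$ its *target*. Then $A\le3k$ and $m=\bar m(k):=(3k-A)/4$. By (15), $\int x^3d\nu_m\le Ck^3$.

For a large constant $C_2$,
$$\log\int e^{\kappa I(x)-C_2\kappa x^2}d\mu\le CA\le C\kappa k^2.$$
Indeed, $\kappa I\le CA$ on $[0,C_1]$, and by (20) the estimate (10) covers the rest of $S$. Now (5) gives $\kappa\int I\,d\nu_m-H(\nu_m|\mu)\le C\kappa k^2$. Since $J_\mu(\nu_m)=V$, identity (4) yields
$$\int x(x-k)^2d\nu_m\le Ck^2.\tag{22}$$

In particular $m\operatorname{dist}(k,S)^2\le Ck^2$. If $k\le2A/3$, then $\operatorname{dist}(k,S)\ge A/4$ by (20), so $m\le C$. Otherwise $m\ge3k/8$. Thus every model satisfies
$$\text{either}\quad m\le C,\qquad\text{or}\qquad k>2A/3\ \text{ and }\ \operatorname{dist}(k,S)\le C\sqrt k.\tag{23}$$

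By (22) and the Cauchy–Schwarz inequality,
$$s_m=m(k-m)+\int x(x-k)\,d\nu_m=\tfrac13m(m+A)+O(k^{3/2}).$$
Inserting this and (3) into (6) gives
$$\log L_m(x)=-\kappa G_k(x)+O\big(\kappa k^{3/2}(x+k)\big)\qquad(x\ge0).\tag{24}$$

The map $R$ comes from the factorization
$$G_k(x)-G_k(k)=(x-k)\Big(x^2-\frac{5k+A}4x-\frac{(k+A)^2}8\Big)=(x-k)\big(x-R(k)\big)\big(x+R^-(k)\big),\tag{25}$$
where $0<R^-(k)\le Ck$. At $x=(4k+A)/3$ the quadratic factor equals $-(k+A)(k+7A)/72$. At $x=2k$ it is positive if $k\ge0.9A$. Hence
$$\frac{4k+A}3+ck\le R(k)\le2k\qquad(k\ge0.9A).\tag{26}$$

**Step 4. High targets are negligible.** We claim that for $x\ge2A/3$, the models with $k\ge x+\frac14x^{3/4}$ contribute $o(1)$ to the sum $h(x)$.

These models satisfy $k-x\ge ck^{3/4}$, and (25) gives $G_k(x)-G_k(k)\ge(k-x)k^2/8$. Group them by $n=\lfloor k\rfloor$. For each nonempty group, (23) provides $x_n\in S$ with $|x_n-n|\le C\sqrt n$. By (24), every model in the group satisfies
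$$\log\frac{L_m(x)}{L_m(x_n)}\le-c\kappa n^{11/4}+C\kappa n^{5/2}\le-cn^{7/4}.$$
By (19), the total contribution is at most $p_0^{-1}\sum_{n\ge A/2}e^{-cn^{7/4}}=o(1)$.

**Step 5. The first prize.** Let $K_1=\min(S\cap[C_1,\infty))$, which exists because $S$ is closed and unbounded. By (20), $K_1\ge A-C_1$.

Suppose that $K_1\ge A+3A^{3/4}$, and put $x=A+A^{3/4}$. Models with $m\le C$ have $G_k(x)\ge cA^{11/4}$, so $L_m(x)=o(1)$ by (24). By (23), all other models have $k\ge A+2A^{3/4}$, so Step 4 applies to them. Then $h(x)=o(1)$, contradicting (21). Therefore $|K_1-A|\le3A^{3/4}$.

**Step 6. From one prize to the next.** Call $K\in S$ a *rung* if $K\ge0.9A$ and $S\cap(\bar m(K),K)=\emptyset$. The point $K_1$ is a rung. Let $K$ be any rung and put $\delta=K^{3/4}$.

Call a model *low* if $k\le\bar m(K)+\delta$. Models with $m\le C$ are low, since $\bar m(K)\ge0.425A$. By (23), every model that is not low has $k\ge K-\delta$.

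A low model has $m\le(9K-7A)/16+\delta$. In this range, and for $x\ge K$, the derivative
$$G_k'(x)=3x^2-2(3m+A)x+m(2m+A)$$
increases in $x$ and decreases in $m$. Therefore
$$G_k'(x)\ge\frac{(33K-7A)(K+A)}{128}-CK\delta\ge cK^2\qquad(x\ge K).$$
By (24), $L_m(x)/L_m(K)=o(1)$ for $x\in[K+\delta,3K]$. Since $h(K)\le1/p_0$, the low models contribute $o(1)$ to $h$ on that interval.

For models with $|k-K|\le D\delta$, where $D$ is any fixed constant, (24) gives
$$\log L_m(x)=-\kappa G_K(x)+O_D(\kappa K^2\delta)\qquad(0\le x\le3K).\tag{27}$$

*There is a gap above $K$.* At the point $K+\delta$, the low models are negligible, and so are those with $k>K+2\delta$ by Step 4. By (21), the models with $K-\delta\le k\le K+2\delta$ contribute at least $c_1/4$ to $h(K+\delta)$.

If $K+C_3\delta\le x\le R(K)-C_3\delta$, then (25) and (26) give $G_K(K)-G_K(x)\ge C_3K^2\delta/6$. Fix $C_3\ge3$ large enough. By (27), the models just found satisfy
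$$L_m(x)\ge e^{\kappa K^2\delta}L_m(K+\delta).$$
Thus $h(x)>1/p_0$, and (19) gives
$$S\cap[K+C_3\delta,\ R(K)-C_3\delta]=\emptyset.$$

*The gap ends near $R(K)$.* Let $K^+=\min(S\cap[K+C_3\delta,\infty))$, and put $x=R(K)+C_4\delta$. Suppose that $K^+>x+2\delta$. By (23), each model is of one of three kinds:

- It is low.
- It has $K-\delta\le k\le K+(C_3+1)\delta$.
- It has $k\ge x+\delta$.

The first and third kinds contribute $o(1)$ to $h(x)$. By (25), $G_K(x)-G_K(K)\ge C_4K^2\delta/3$. Fix $C_4$ large in terms of $C_3$. Then (27) gives $L_m(x)/L_m(K)=o(1)$ for the second kind. So $h(x)=o(1)$, contradicting (21).

We conclude that $|K^+-R(K)|\le C\delta$. By (26),
$$\bar m(K^+)\ge K+cK-C\delta>K+C_3\delta,$$
so $K^+$ is again a rung. All constants and all smallness requirements on $\phi$ are independent of $K$. Setting $K_{j+1}=K_j^+$ proves the assertions about $S$ and the location of the $K_j$. The sequence grows geometrically, and $R(K)/K\to(5+\sqrt{33})/8$ as $K\to\infty$. This gives the limit.

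**Step 7. The probabilities.** Let $K$ be a rung. Summing (10) gives $\log\mu[K,\infty)\le-\kappa I(K)+C\kappa K^2$.

For the lower bound, Step 6 provides a model with $K-\delta\le k\le K+2\delta$. By (22),
$$\int_{|x-k|>\delta}x\,d\nu_m\le CK^{1/2},$$
while $m\ge3k/8$. Hence $\nu_m[k-\delta,k+\delta]\ge c$. This interval meets $S$ only in $[K,K+3\delta]$. There $\log L_m=\kappa I(K)+O(\kappa K^2\delta)$, by (27) and $G_K(K)=-I(K)$. Therefore $\log\mu[K,\infty)\ge-\kappa I(K)-C\kappa K^{11/4}$. Since $I(K)\ge K^3/8$, the proof is complete. ∎

### F Proof of Theorem 4.2

Constants in this appendix are independent of $\xi$ and of the optimal payoff.

**Step 1. The value.** By the Neyman–Pearson lemma, $\Pi(t)$ is the maximum of $\mathbb E\chi$ over $0\le\chi\le1$ with $\mathbb E[Z\chi]\le t$, and an indicator attains it. We have $\Pi'(t)=\exp(-\vartheta\mathcal N^{-1}(t)-\vartheta^2/2)$, and $\mathcal N^{-1}(ct)-\mathcal N^{-1}(t)\to0$ as $t\downarrow0$. Hence $\Pi(ct)\sim c\,\Pi(t)$ and $\Pi(t)=t^{1+o(1)}$.

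For the upper bound, note that $\xi\psi(x-m)\le\kappa x^3$ for $x,m\ge0$. Choosing $\nu\propto e^{-\xi x-\kappa x^3}\mu$ gives
$$\xi U(X)\le-\log(1-\mathbb E\chi),\qquad\chi=1-e^{-\xi X-\kappa X^3}\le(c_*+\xi\ell)X/\ell.$$
Since $\xi\ell\to0$, we obtain $\xi V\le(c_*+o(1))\Pi(x_0/\ell)$.

For the lower bound, take $X=K\mathbf 1_E\in\mathcal X$ with $K=\omega\ell$ and $\mathbb P(E)=p=\Pi(x_0/K)$. If $\nu\{K\}=\alpha$, then
$$\xi J_\mu(\nu)\ge\omega^3\alpha(1-\alpha)(1-2\alpha-A/K)+H(\nu|\mu).$$
Fix a small $\varepsilon>0$. For $\alpha>\varepsilon$ the right side tends to infinity uniformly, by (5). For $\alpha\le\varepsilon$ and small $\xi$, it is at least
$$t\alpha+H(\nu|\mu)\ge p(1-e^{-t}),\qquad t=\omega^3(1-\varepsilon)(1-3\varepsilon).$$
Since $p\sim\Pi(x_0/\ell)/\omega$, letting $\varepsilon\downarrow0$ proves (i).

**Step 2. Locating the worst-case means.** From now on, measure $X$, $x$ and $m$ in units of $\ell$, and $s_m$ in units of $\ell^2$. Absorb the factor $\ell$ into $y$. Then (6) reads
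$$\log L_m(x)=\xi V-\xi\ell x+3s_m(x-m)-(x-m)^2(x-m-A/\ell).\tag{28}$$
Here $\xi V$, $\xi\ell$ and $A/\ell$ tend to zero. The budget forces $\mu\to\delta_0$ weakly, uniformly over optimal payoffs.

By (15), $\int x^3d\nu_m+H(\nu_m|\mu)\le C(1+m)^3$ for $m\in\mathcal M$. If $m\ge\varepsilon$, then (17) and (5) give
$$\mu(m/2,\infty)\ge\exp(-C_\varepsilon m^3).\tag{29}$$
So $\mathcal M$ eventually avoids each interval $[\varepsilon,1/\varepsilon]$.

The means $m\le1$ in $\mathcal M$ thus tend to zero uniformly, and so do their variances, since $s_m\le(m\int x^3d\nu_m)^{1/2}$. For these models the polynomial (28) converges coefficientwise to $-x^3$. In particular, $L_m(x)\le e^{-x^3/2}$ for $x\ge2$ once $\xi$ is small.

Suppose that $\mathcal M\cap(1,\infty)\neq\emptyset$ along a sequence $\xi\downarrow0$. Write its least element as $4K$, so that $K\to\infty$. Let $m\in\mathcal M$ with $m\ge4K$. Then $L_m(m)\le2$, and $L_m(x_1)\le2$ at some $x_1\in[0,1]$. By (28), the function
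$$\log L_m(x)+(m-x)\big((m-x_1)^2-(m-x)^2\big)$$
is convex, so it is at most $\log2$ on $[x_1,m]$. For $2\le x\le K$ this gives
$$\log L_m(x)\le\log2-(m-x)^2(x-1)\le-x^3/2.$$
Hence $h(x)\le e^{-x^3/2}$ on $[2,K]$.

By (7), $1=\mathbb Eh(X)\le h(2)+2y$, so $y\ge1/4$. Comparing $X$ with $K$ in (7) shows that $X\ge2K$ implies $yZK\le h(K)$. Since $Z$ is lognormal, $\mu[2K,\infty)\le e^{-cK^6}$. This contradicts (29) with $m=4K$. Therefore $\mathcal M\subset[0,1]$ for small $\xi$.

**Step 3. Uniqueness of the worst case.** For $(m,s)\in[0,1]^2$, let $\Psi(m,s)$ be the mean and variance of the law proportional to
$$\exp\{-\xi\ell x+3sx-(x-m)^2(x-m-A/\ell)\}\,\mu(dx).$$
Its density with respect to $\mu$ is at most $Ce^{-x^3/2}$. So each of its moments of positive order tends to zero uniformly.

The partial derivatives of its first two moments are covariances of $x$ or $x^2$ with polynomials of degree at most two and bounded coefficients. They too tend to zero uniformly. For small $\xi$, the map $\Psi$ therefore has Lipschitz constant less than $1$, and at most one fixed point. Each $(m,s_m)$ with $m\in\mathcal M$ is a fixed point, which proves (ii).

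**Step 4. The smallest prize.** Now $h=L_m$, and $h'$ converges uniformly on $[0,\infty)$ to the derivative of $e^{-x^3}$. Hence $\varphi(x)=(h(0)-h(x))/x$ converges uniformly to $(1-e^{-x^3})/x$, and the maximizers of $\varphi$ tend to $\omega$.

By (7), $F(z)=0$ when $yz>\max\varphi$. As $yz$ increases to $\max\varphi$, $F(z)$ decreases to the largest maximizer of $\varphi$. That maximizer is therefore the smallest positive point of the support, which proves (iii). ∎
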